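# Policy Iteration with a Rough Critic: No Error Floor under Entropy Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic lets policy iteration truncate its rollouts, but with a fixed rollout length its error stays in the performance bound however many samples are drawn. We show that this floor can be removed for the entropy-regularized objective. Consider a finite-horizon MDP with finitely many actions, a temperature $\lambda>0$, a finite policy space $\Pi$, a given critic and a tolerance $\beta$. Our algorithm, *ensemble policy iteration with critic* (EPI-Critic), plays history-dependent mixtures of $\Pi$. It competes with every policy in $\Pi$ whose value function is uniformly within $\beta$ of the critic. Its expected regret after $K$ episodes is at most $e^{\beta/\lambda}\sqrt{K\log|\Pi|}$ times a polynomial in the horizon, the number of actions and the range of values. It needs no generative model, no concentrability, and no closure or realizability of $\Pi$. The rate is optimal up to logarithmic factors, including the constant in the exponent.

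When $\Pi$ contains the optimal policy, we extend the result, with polynomially larger budgets, to critics whose error has a bounded exponential moment along optimal trajectories. With a generative model as well, the critic can be learned from a misspecified $d$-dimensional linear space, at the price of a factor $\widetilde O(\sqrt d)$ in the exponent. All guarantees concern samples, not computation.

## 1. Introduction

Classification-based policy iteration searches for a good policy directly in a policy space $\Pi$. It estimates action-values by rollouts and passes them to a classifier, which returns the next policy (Lagoudakis & Parr, 2003; Lazaric et al., 2010). Long rollouts are expensive and noisy. Gabillon et al. (2011) therefore proposed DPI-Critic, which cuts them after $H$ steps and lets an approximate value function, the *critic*, supply the rest of the return. Their argument for this design was that the critic only has to be rough, because the fine decisions are left to the rollouts and the classifier.

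Taken literally, this argument says that the error of the critic should affect the *budget*, i.e., the number of samples, and not the quality of the final policy. Known bounds fall short of this. The bound for DPI-Critic contains the approximation error of the critic multiplied by $\gamma^H$, where $\gamma$ is the discount factor. It also contains the error of $\Pi$ in representing greedy policies, and both terms are multiplied by concentrability coefficients. Similar floors appear for modified policy iteration (Scherrer et al., 2015) and for truncated policy search with a given cost-to-go oracle (Sun et al., 2018). Dropping the critic does not solve the problem. Evaluating all of $\Pi$ by importance sampling costs exponentially many episodes in the horizon (Kearns et al., 2000), and exponential lower bounds hold even when $\Pi$ contains an optimal policy and the learner has a generative model (Krishnamurthy et al., 2025) or an exploratory reset distribution (Li, 2026).

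Two lines of work do use an inexact value function without inheriting its error. **1)** In tabular MDPs, such a function can guide exploration (Golowich & Moitra, 2022; Gupta et al., 2022), with bounds that count states. **2)** Following Sinclair & Jerrum (1989), Rohatgi et al. (2025) and Golowich et al. (2026) use a rough value function to sample accurately from a reward-tilted law on trajectories. This is the work closest to ours. It needs no policy space, but it backtracks or duplicates states, and the tilted law is in general that of the regularized optimal policy only when transitions are deterministic. For stochastic transitions, Hong et al. (2026) study regularized learning with a misspecified function class, under an approximation condition on all the backups that their algorithm can generate.

In this paper, we show that a rough critic and a policy space together suffice in any entropy-regularized episodic MDP with finitely many actions. We truncate the rollout of a policy when that policy has separated itself from the current ensemble, rather than after a fixed number of steps. Each truncation costs at most twice the error of the critic. It also certifies that the ensemble has earned more entropy than its members, and we set the threshold so that this gain pays the cost.

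Theorem 1 gives the resulting regret bound for finite $\Pi$ and a critic that is uniformly close to the value function of the comparator. Corollary 1 gives the consequences for the unregularized objective, where an action gap also removes the floor. Theorem 2 gives a batch version based on empirical maximization over $\Pi$. It covers VC classes and, if $\Pi$ contains the optimal policy, critics that are accurate only on average. Theorem 3 learns the critic from a misspecified linear space, given a generative model and a finite $\Pi$ containing the optimal policy. Theorem 4 gives lower bounds. To our knowledge, Theorem 1 is the first guarantee for online learning in general stochastic MDPs that has no term linear in the number of episodes and stays polynomial in the horizon when the critic has constant error.

## 2. Preliminaries

An episodic MDP has a horizon $T$, disjoint state layers $\mathcal X_0,\dots,\mathcal X_T$, a set $\mathcal A$ of $A\ge2$ actions, an initial distribution $\rho$, a transition kernel, and rewards $r_t=r(x_t,a_t)$ with $|r|\le R_{\max}$. The layers are arbitrary measurable spaces, and we leave measurability conditions implicit. We write $\mathcal H$ for Shannon entropy and $z_+=\max(z,0)$.

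The policy space $\Pi$ consists of at least two Markov policies $\pi(\cdot|x)$, which may be stochastic. The learner may use a *history-dependent* policy $\mu$, whose action distribution $\mu_t$ is a function of $h_t=(x_0,a_0,\dots,x_t)$. For a temperature $\lambda>0$, the objective is

$$J(\mu)=\mathbf E_\mu\sum_{t=0}^{T-1}\big[r_t+\lambda\mathcal H(\mu_t)\big].$$

We write $J_0$ for the same objective without the entropy. A KL penalty toward a reference policy $\pi_{\rm ref}$ bounded away from zero is obtained by adding $\lambda\log\pi_{\rm ref}(a|x)$ to the reward.

The value function $V^\pi(x)$ is the expected remaining part of the sum from state $x$. It vanishes on $\mathcal X_T$ and is bounded by $q=T(R_{\max}+\lambda\log A)$. Let $Q^*(x,a)=r(x,a)+\mathbf E[V^*(x')|x,a]$, where $V^*$ is the optimal value function. The optimal policy is $\pi^*(a|x)=\exp\big((Q^*(x,a)-V^*(x))/\lambda\big)$ (see e.g., Geist et al. 2019). Hence every action distribution $\nu$ satisfies

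$$\sum_a\nu(a)Q^*(x,a)+\lambda\mathcal H(\nu)=V^*(x)-\lambda\,\mathrm{KL}\big(\nu\,\|\,\pi^*(\cdot|x)\big). \tag{1}$$

Summing along a trajectory gives

$$J(\pi^*)-J(\mu)=\lambda\,\mathbf E_\mu\sum_{t}\mathrm{KL}\big(\mu_t\,\|\,\pi^*(\cdot|x_t)\big). \tag{2}$$

A *critic* is a function $\widehat V$ on states with $|\widehat V|\le q$. Its error with respect to a policy $\pi$ is

$$\beta_\pi=\sup\big\{|\widehat V(x)-V^\pi(x)| : x\in\mathcal X_1\cup\dots\cup\mathcal X_{T-1}\big\},$$

with $\beta_\pi=0$ if $T=1$. No accuracy is required on the first layer. For a *tolerance* $b\ge0$, the *optimistic critic* $\overline V$ equals $\widehat V+b$ on the layers $t<T$ and $0$ on $\mathcal X_T$. The temporal difference of $\pi$ at step $t$ is

$$\delta_t(\pi)=r_t+\lambda\mathcal H\big(\pi(\cdot|x_t)\big)+\overline V(x_{t+1})-\overline V(x_t),\qquad |\delta_t(\pi)|\le D:=3q+b. \tag{3}$$

Unless stated otherwise, the learner is *online*: in episode $k$ it chooses a policy $\mu^k$ and observes one trajectory of $\mu^k$ started from $\rho$.

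## 3. The EPI-Critic Algorithm

EPI-Critic (Fig. 1) maintains a distribution $\omega$ on a finite space $\Pi$, which we call the *ensemble*. For a function $f$ on $\Pi$, we write $\langle f\rangle=\sum_\pi\omega(\pi)f(\pi)$.

> **Input:** policy space $\Pi$, critic $\widehat V$, tolerance $b$, number of episodes $K$
>
> **Initialize:** $\omega$ uniform, $\;W=e^{2b/\lambda}$, $\;\eta=\frac1{3TD}\sqrt{\frac{\log|\Pi|}{AWK}}$
>
> **for** $k=1,\dots,K$ **do**
>
> - ***Rollout:*** draw $x_0\sim\rho$ and set $u_0\equiv1$. For $t=0,\dots,T-1$:
>   - draw $a_t$ from $\mu_t(a)=\sum_\pi\omega(\pi)u_t(\pi)\pi(a|x_t)$, and observe $r_t,x_{t+1}$
>   - $v_t(\pi)=u_t(\pi)\,\pi(a_t|x_t)/\mu_t(a_t)$
>   - $c_t=\langle(v_t-W)_+\rangle$ and $u_{t+1}(\pi)=\min\{v_t(\pi),W\}+c_t$
> - ***Critic:*** $G(\pi)=\sum_{t}\big[v_t(\pi)\delta_t(\pi)+D\big(u_t(\pi)-v_t(\pi)\big)\big]$
> - ***Improvement:*** $\omega(\pi)\leftarrow\omega(\pi)e^{\eta G(\pi)}/\langle e^{\eta G}\rangle$
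>
> **end for**

*Figure 1. The EPI-Critic algorithm.*

The rollout has a simple interpretation. A hidden policy is drawn from $\omega$ and followed. After each step it is kept with probability $\min\{1,W/v_t(\pi)\}$, and otherwise it is replaced by a fresh draw from $\omega$. Then $\omega u_t$ is the law of the hidden policy given the history, and $c_t$ is the probability of a replacement. A policy is truncated only when the observed actions have made it more than $W$ times as likely as it was under $\omega$. A policy that agrees with the ensemble may run to the end of the episode, while one that disagrees is soon handed over to the critic.

The same ratios serve as importance weights in the *score* $G$, so one trajectory scores all policies. The term $D(u_t-v_t)$ has mean zero, and its only role is to bound $G$ from above.

Several ingredients are borrowed. The improvement step is that of EXP4 (Auer et al., 2002). Returning mass to the prior comes from the share algorithms of Herbster & Warmuth (1998). Clipped importance weights on temporal differences appear in Retrace and V-trace (Munos et al., 2016; Espeholt et al., 2018), which clip each action ratio separately. No-regret learning against the cost-to-go of a comparator is due to Ross & Bagnell (2014), and exploiting the advantage of a mixture over its members goes back to Vovk (1990). What is new is the use of that advantage to cancel the error of the critic.

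## 4. Theoretical analysis

We first analyze one episode with a fixed ensemble $\omega>0$, and write $\mu$ for the policy that is played. By induction on $t$,

$$\langle u_t\rangle=\langle v_t\rangle=1,\qquad 0\le c_t\le1,\qquad 0\le u_t\le W+1\le2W. \tag{4}$$

Since $\mu_t(a)=0$ implies $u_t(\pi)\pi(a|x_t)=0$, every $\pi\in\Pi$ and every bounded $f$ satisfy

$$\mathbf E\big[v_t(\pi)f(a_t,x_{t+1})\,\big|\,h_t\big]=u_t(\pi)\sum_a\pi(a|x_t)\,\mathbf E\big[f(a,x')\,\big|\,x_t,a\big]. \tag{5}$$

In particular, $\mathbf E[v_t|h_t]=u_t$ and $\mathbf E\,G(\pi)=\mathbf E\sum_tv_t(\pi)\delta_t(\pi)$. The entropy that the ensemble earns in excess of its members at step $t$ is

$$I_t=\mathcal H(\mu_t)-\sum_\pi\omega(\pi)u_t(\pi)\mathcal H\big(\pi(\cdot|x_t)\big).$$

The first lemma shows that every truncation is backed by $\log W$ units of this excess.

**Lemma 1.** *In every episode,* $\;\mathbf E\sum_tI_t\ge\log W\cdot\mathbf E\sum_tc_t$.

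*Proof.* Let $\Psi(u)=\langle u\log u\rangle$. Expanding the definition of $v_t$,

$$\mathbf E[\Psi(v_t)|h_t]=\sum_{a,\pi}\omega(\pi)u_t(\pi)\pi(a|x_t)\log\frac{u_t(\pi)\pi(a|x_t)}{\mu_t(a)}=\Psi(u_t)+I_t .$$

If $c_t>0$, then $u_{t+1}>0$ and

$$\begin{aligned}
\Psi(v_t)&\overset{(a)}{\ge}\Psi(\min\{v_t,W\})+c_t(1+\log W)\\
&\overset{(b)}{\ge}\Psi(u_{t+1})-c_t\langle1+\log u_{t+1}\rangle+c_t(1+\log W)\\
&\overset{(c)}{\ge}\Psi(u_{t+1})+c_t\log W .
\end{aligned}$$

**(a)** Where $v_t>W$, we bound the convex function $z\log z$ by its tangent at $W$.

**(b)** We use its tangent at $u_{t+1}$, and $\min\{v_t,W\}=u_{t+1}-c_t$.

**(c)** By Jensen's inequality, $\langle\log u_{t+1}\rangle\le\log\langle u_{t+1}\rangle=0$.

If $c_t=0$, then $u_{t+1}=v_t$ and the same conclusion holds. Thus $\mathbf EI_t\ge\mathbf E\Psi(u_{t+1})-\mathbf E\Psi(u_t)+\log W\cdot\mathbf Ec_t$. We sum over $t$ and use $\Psi(u_0)=0\le\Psi(u_T)$. □

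The second lemma bounds the gap to a comparator by a difference of scores on the learner's own trajectories.

**Lemma 2.** *For every $\pi\in\Pi$,*

$$J(\pi)-J(\mu)\le\mathbf E\big[G(\pi)-\langle G\rangle\big]+2T(\beta_\pi-b)_+ .$$

*Proof.* Let $\Delta=\overline V-V^\pi$ and $\xi=(\beta_\pi-b)_+$. Then $-\xi\le\Delta\le2b+\xi$ on the layers $1,\dots,T-1$, and $\Delta=0$ on $\mathcal X_T$. With $u_t,v_t$ evaluated at $\pi$,

$$\begin{aligned}
\mathbf E\,G(\pi)&\overset{(a)}{=}\mathbf E\sum_{t\le T-1}\big[v_t\Delta(x_{t+1})-u_t\Delta(x_t)\big]\\
&\overset{(b)}{=}-\mathbf E\Delta(x_0)+\mathbf E\sum_{t\le T-2}\big[(v_t-W)_+-c_t\big]\Delta(x_{t+1})\\
&\overset{(c)}{\ge}J(\pi)-\mathbf E\overline V(x_0)-2b\,\mathbf E\sum_tc_t-2T\xi .
\end{aligned}$$

**(a)** We substitute $\overline V=V^\pi+\Delta$ in Eq. 3. By Eq. 5 and the Bellman equation of $\pi$, the terms that do not involve $\Delta$ have mean zero.

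**(b)** We regroup by state and use $u_0=1$ and $v_t-u_{t+1}=(v_t-W)_+-c_t$.

**(c)** We use the bounds on $\Delta$. The two sums that multiply $\xi$ are $\sum_{t\le T-2}\mathbf Ec_t\le T-1$ and $\sum_{t\le T-2}\mathbf E(v_t-W)_+=\sum_{t\le T-2}\mathbf E[u_t-u_{t+1}+c_t]\le T$.

In the average score the critic telescopes, because $\langle v_t\rangle=1$. Together with $\mathbf E[v_t|h_t]=u_t$, this gives

$$\mathbf E\langle G\rangle=J(\mu)-\mathbf E\overline V(x_0)-\lambda\,\mathbf E\sum_tI_t .$$

We subtract this from the previous bound. By Lemma 1 and $\lambda\log W=2b$, we have $\lambda\,\mathbf E\sum_tI_t\ge2b\,\mathbf E\sum_tc_t$, and the claim follows. □

We can now state the main result.

**Theorem 1.** *Let $\lambda>0$ and let $\Pi$ be finite. For every MDP, critic and tolerance $b\ge0$, the policies $\mu^1,\dots,\mu^K$ played by EPI-Critic satisfy, for every $\pi\in\Pi$,*

$$\mathbf E\sum_{k=1}^K\big[J(\pi)-J(\mu^k)\big]\;\le\;6TD\,e^{b/\lambda}\sqrt{AK\log|\Pi|}\;+\;2TK(\beta_\pi-b)_+ . \tag{6}$$

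*In particular, the second term vanishes for every $\pi\in\Pi$ whose value function is within $b$ of the critic.*

*Proof.* If $\eta>1/(2TDW)$, then $K<W\log|\Pi|$, and Eq. 6 follows from the trivial bound $2qK$. We therefore assume $\eta\le1/(2TDW)$.

The $t$-th term of $G$ equals $Du_t-v_t(D-\delta_t)$, a difference of two nonnegative numbers. By Eq. 4 it is at most $2DW$, so $\eta G\le1$. Its square is at most $D^2u_t^2+4D^2v_t^2$. We have $\langle u_t^2\rangle\le2W$ and

$$\mathbf E\big[\langle v_t^2\rangle\,\big|\,h_t\big]=\sum_{a:\,\mu_t(a)>0}\frac{\sum_\pi\omega(\pi)u_t(\pi)^2\pi(a|x_t)^2}{\mu_t(a)}\le2WA .$$

By the Cauchy-Schwarz inequality, $\mathbf E\langle G^2\rangle\le T^2D^2(2W+8WA)\le9T^2D^2WA$.

Let $G_k$ and $\langle\cdot\rangle_k$ refer to episode $k$. The final weight of $\pi$ is at most one, and $e^z\le1+z+z^2$ for $z\le1$. Hence

$$\eta\sum_kG_k(\pi)-\log|\Pi|\le\sum_k\log\langle e^{\eta G_k}\rangle_k\le\eta\sum_k\langle G_k\rangle_k+\eta^2\sum_k\langle G_k^2\rangle_k .$$

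Taking expectations,

$$\mathbf E\sum_k\big[G_k(\pi)-\langle G_k\rangle_k\big]\le\frac{\log|\Pi|}{\eta}+9\eta KT^2D^2WA=6TD\sqrt{AWK\log|\Pi|}.$$

We conclude by applying Lemma 2 to each episode, conditionally on the earlier ones. □

**Remark 1.** With $b=0$, Eq. 6 has the familiar floor of $2T\beta_\pi$ per episode. Raising $b$ to $\beta_\pi$ removes the floor and multiplies the budget by about $e^{2\beta_\pi/\lambda}$. This factor depends on neither the horizon nor the target accuracy $\epsilon$. A critic with error $O(\lambda)$ is thus enough for a polynomial budget, whereas the bound with $b=0$ asks for error $O(\epsilon/T)$. The trivial critic $\widehat V=0$ can have error of order $T$, which brings back an exponential dependence on the horizon.

**Remark 2.** Compared with the bound for DPI-Critic (Gabillon et al., 2011, Thm. 2), Eq. 6 has no concentrability coefficient and no greedy approximation error, and the comparator need not be optimal. The assumption on the critic is different, however. DPI-Critic approximates the value of the current policy in a weighted norm. Our critic approximates the value of the comparator uniformly, so it carries information about where to go. Theorems 2 and 3 weaken this requirement.

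**Remark 3.** If $\pi^*\in\Pi$ and $\beta_{\pi^*}\le b$, Eqs. 2 and 6 show that the average KL divergence from the learner's trajectory law to the optimal one tends to zero. Against other comparators, the learner may obtain part of its value as entropy rather than reward. The next result bounds the loss in reward alone.

**Corollary 1.** *Let $\Pi$ be finite and let $\pi\in\Pi$ be deterministic with $\beta_\pi\le\beta$, where $\beta>0$. Run EPI-Critic with $b=\beta$, and let $\mathcal R_0=\frac1K\mathbf E\sum_k[J_0(\pi)-J_0(\mu^k)]$.*

**1)** *If $K\ge2$ and $\lambda=4\beta/\log K$, then*

$$\mathcal R_0\le\frac{4\beta T\log A}{\log K}+\frac{6TD\sqrt{A\log|\Pi|}}{K^{1/4}} .$$

**2)** *Suppose that $\pi$ is optimal for the unregularized problem and that, at every state, every other action has an action-value smaller by at least $g>0$. For $0<\epsilon\le g$, let $\theta=\log(2gTA/\epsilon)$ and $\lambda=g/(1+\theta)$. Then $\mathcal R_0\le\epsilon$ as soon as*

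$$K\ge\Big(\frac{2egTA}{\epsilon}\Big)^{2\beta/g}\cdot\frac{144(1+\theta)^2T^2D^2A\log|\Pi|}{\epsilon^2}.$$

*Proof.* A deterministic policy has no entropy, so $V^\pi$ does not depend on $\lambda$. Theorem 1 gives $\mathcal R_0\le\lambda\overline{\mathcal H}+S$, where $\overline{\mathcal H}=\frac1K\mathbf E\sum_{k,t}\mathcal H(\mu_t^k)$ and $S=6TDe^{\beta/\lambda}\sqrt{A\log|\Pi|/K}$. Part 1 follows from $\overline{\mathcal H}\le T\log A$.

For part 2, let $\nu$ put mass $m$ on the suboptimal actions. The Gibbs variational inequality gives $\mathcal H(\nu)-\theta m\le\log(1+(A-1)e^{-\theta})\le Ae^{-\theta}$. Each suboptimal action costs at least $g$, so $\overline{\mathcal H}\le\theta\mathcal R_0/g+TAe^{-\theta}$. Rearranging, $\mathcal R_0\le gTAe^{-\theta}+(1+\theta)S\le\epsilon$. □

Acting greedily on the critic is guaranteed to be optimal only when $\beta<g/2$. Part 2 gives a polynomial budget for every fixed ratio $\beta/g$.

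EPI-Critic stores one weight per policy. Section 7.1 describes a batch variant that, like DPI-Critic, selects its policies by optimizing an empirical criterion over $\Pi$. The criterion scores segments of trajectories rather than single actions. Let $d_\Pi$ be such that, for all $n$, the space $\Pi$ has at most $(2n)^{d_\Pi}$ distinct restrictions to any $n$ states. One may take $d_\Pi=\log_2|\Pi|$, or the VC-dimension for deterministic policies with two actions. We also use the following assumptions.

**Assumption 1.** *The regularized optimal policy $\pi^*$ belongs to $\Pi$.*

**Assumption 2.** *For a known $\kappa$ and all $1\le t<T$, $\;\mathbf E_{\pi^*}\exp\big(|\widehat V(x_t)-V^*(x_t)|/\lambda\big)\le\kappa$.*

Assumption 2 is in the spirit of the average-case conditions of Rohatgi et al. (2025). It allows large errors at states that the optimal policy rarely visits.

**Theorem 2.** *Let $\lambda>0$, $0<\epsilon\le q$ and $\delta\in(0,1)$. With suitable parameters, the batch variant has the following guarantees with probability $1-\delta$.*

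**1)** *If $\pi\in\Pi$ and $\beta_\pi\le\beta$ for a known $\beta$, it returns a history-dependent $\mu$ with $J(\mu)\ge J(\pi)-\epsilon$. The numbers of episodes and of maximizations over $\Pi$ are polynomial in $e^{\beta/\lambda},T,A,q/\epsilon,d_\Pi$ and $\log(1/\delta)$.*

**2)** *Under Assumptions 1 and 2, it returns $\widehat\pi\in\Pi$ with $J(\widehat\pi)\ge J(\pi^*)-\epsilon$. Both numbers are polynomial in $\kappa,q/\lambda,T,A,q/\epsilon,d_\Pi$ and $\log(1/\delta)$.*

The proof is given in Section 7.1. Finally, we consider the case in which no critic is given and, as in DPI-Critic, one must be learned in a linear space.

**Assumption 3.** *The learner knows features $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$, and numbers $L,\beta>0$. For each layer $t$, some $\alpha_t$ with $\|\alpha_t\|_2\le L$ satisfies $|V^*(x)-\phi(x)^\top\alpha_t|\le\beta$ on $\mathcal X_t$.*

**Theorem 3.** *Let $\lambda>0$, let $\Pi$ be finite, and let Assumptions 1 and 3 hold. There is an integer $n=O\big(d\log(2+dL/\beta)\big)$ such that, for all $0<\epsilon\le\beta$ and $\delta\in(0,1)$, a history-dependent policy with $J(\mu)\ge J(\pi^*)-\epsilon$ can be found with probability $1-\delta$ from*

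$$e^{8\sqrt n\,\beta/\lambda}\cdot\mathrm{poly}\big(T,A,n,(q+\beta)/\epsilon,\log|\Pi|,\log(1/\delta)\big)$$

*draws from $\rho$ and calls to a generative model. All calls are at previously observed states.*

The proof is given in Section 7.2.

**Remark 4.** The budget in Theorem 3 is polynomial when $\beta=O(\lambda/\sqrt n)$, a condition that involves neither $T$ nor $\epsilon$. The feature space can be fixed once, and any accuracy can then be reached by sampling more. This is the division of labor that motivated DPI-Critic: the policy space provides the precision, and the value space only has to be roughly right.

## 5. Lower Bounds

In this section we show that the dependence on the error of the critic is necessary, even when $\Pi$ contains an optimal policy. Each part of the theorem describes a family of two-action MDPs, together with one critic and one policy space. In every member of the family, the critic is within $\beta$ of the optimal value function and $\Pi$ contains an optimal policy. The stated bound holds for every online learner in some member of the family.

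**Theorem 4.**

**1)** *Let $\beta\ge3\lambda>0$, let $\ell\ge1$ be an integer, and let $K\ge\ell e^{2\beta/\lambda}$. There is such a family with $T\le3\beta/\lambda$, $R_{\max}\le\lambda\log K$ and $\log|\Pi|\le\ell\log(2K)$, for which*

$$\mathbf E\sum_{k=1}^K\big[J(\pi^*)-J(\mu^k)\big]\ge\frac\lambda{80}\,e^{\beta/\lambda}\sqrt{\ell K}.$$

**2)** *For the unregularized objective and any $T,K,\beta$, let $n=\lceil\log_2(4KT)\rceil$. There is such a family with $|\Pi|\le2^n$, for which the expected regret per episode is at least $\frac32\beta\lfloor T/n\rfloor$.*

**3)** *For the unregularized objective, let $j=\lfloor2\beta/g\rfloor-1$ satisfy $1\le j<T$. There is such a family with action gap $g$ and $|\Pi|=\binom Tj$, for which the expected regret per episode is at least $3g/4$ whenever $K\le\frac14\binom Tj$.*

The proof is given in Section 7.3. In part 1, $T$ and $D/\lambda$ are polylogarithmic in $K$, so Theorem 1 is tight on these instances up to factors polylogarithmic in $K$. In particular, the constant in the exponent $\beta/\lambda$ cannot be lowered. Part 2 matches the first term of Corollary 1(1) up to a constant when $K\ge T\ge n$. Without regularization or a gap, the effect of the critic's error can therefore decay only logarithmically. Part 3 shows that the exponent $2\beta/g$ of $T$ in Corollary 1(2) is optimal up to an additive constant.

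## 6. Conclusions

A critic that is only roughly right need not limit the quality of the learned policy. Under entropy regularization, a uniform error $\beta$ with respect to the comparator multiplies the budget by about $e^{2\beta/\lambda}$ and has no other effect, and this factor is necessary. The result rests on two choices. **1)** Rollouts are truncated according to the information they have revealed about the policy being followed, and not according to their length. **2)** The learner plays the ensemble itself, and so collects the entropy that pays for the truncations.

The results are statistical. EPI-Critic enumerates $\Pi$, and the batch variant needs a stronger oracle than one-step cost-sensitive classification. We leave open which policy spaces admit an efficient implementation, and whether the critic of Theorem 3 can be learned without a generative model.

## 7. Appendix

### 7.1. The Batch Variant and Proof of Theorem 2

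The batch variant combines forward training (Ross & Bagnell, 2010) with optimism outside the explored region (Brafman & Tennenholtz, 2002). It measures exploration by mixture importance weights, as Papini et al. (2019) do.

It builds a controller that splits the episode into *segments*, the first of which starts at time $0$. For each start time $s$, it learns $M$ policies, each with a stopping rule. A segment that starts at $s$ draws one of them uniformly and follows it until it stops. The next segment begins there. Let $E_s$ be the event that a segment starts at $s$. This event and the state $x_s$ depend only on what was learned for earlier start times, so we treat $s=0,\dots,T-1$ in order.

Fix $s$. In this section, $h_t=(x_s,a_s,\dots,x_t)$ and $\pi(h_t)=\prod_{s\le t'<t}\pi(a_{t'}|x_{t'})$. Let $\pi_0\in\Pi$ be arbitrary. At iteration $i=1,\dots,M$, define $m_i(h)=\sum_{j=0}^{i-1}\pi_j(h)$. Let $\tau_i(\pi)$ be the first $t$ with $s<t<T$ and $\pi(h_t)>m_i(h_t)$, or $T$ if there is none. Define

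$$U_i(\pi)=\mathbf E\Big[\mathbb I\{E_s\}\sum_{s\le t<\tau_i(\pi)}\delta_t(\pi)\Big],$$

where $\pi$ is followed from time $s$.

To estimate $U_i$, we run the controller up to time $s$. If $E_s$ fails, the sample is zero. Otherwise we draw $j\in\{0,\dots,i-1\}$ and $t\in\{s,\dots,T-1\}$ uniformly, follow $\pi_j$ up to $x_t$, take a uniform action, and record

$$(T-s)\,\frac{i\,\pi(h_t)}{m_i(h_t)}\,A\,\pi(a_t|x_t)\,\mathbb I\{t<\tau_i(\pi)\}\,\delta_t(\pi).$$

Since $t<\tau_i(\pi)$ implies $\pi(h_t)\le m_i(h_t)$, this quantity is unbiased for $U_i(\pi)$ and bounded by $TMAD$ in absolute value. We let $\pi_i$ maximize its average over $N$ fresh episodes, and give $\pi_i$ the stopping rule $\tau_i(\pi_i)$.

Each sample depends on $\pi$ through at most $T$ states. By symmetrization and Hoeffding's inequality, with probability $1-\delta$ the estimates at all $TM$ iterations have uniform error

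$$O\Big(TMAD\sqrt{\big(d_\Pi\log(4NT)+\log(2TM/\delta)\big)/N}\Big).$$

For any $\zeta>0$, a polynomial $N$ makes this at most $\zeta$. We then have, at all iterations,

$$U_i(\pi_i)\ge U_i(\pi)-2\zeta\qquad\text{for all }\pi\in\Pi. \tag{7}$$

We condition on this event. Below, $i$ is the uniform index drawn by a segment and $\tau$ is the time at which that segment stops.

**Lemma 3.** *Given that a segment stops before time $T$ with history $h$, its index has entropy at most $\log4$.*

*Proof.* Let $S(h)$ be the sum of $\pi_i(h)$ over the indices whose rule stops exactly at $h$. The conditional law on these indices is $\pi_i(h)/S(h)$. By the stopping rule, each of these weights exceeds the sum of those with smaller index. So the rank $R\in\{0,1,\dots\}$ of the index, counted from the largest, satisfies $\mathbf P(R\ge k)\le2^{-k}$, and $\mathbf ER\le1$. The entropy is at most the cross-entropy with the law $2^{-k-1}$, which is $(1+\mathbf ER)\log2$. □

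*Proof of Theorem 2, part 1.* We may assume $\beta\le2q$. Take $b=\beta$ and $W=e^{2\beta/\lambda}$. The function $\Delta=\overline V-V^\pi$ lies in $[0,2\beta]$ on the layers $1,\dots,T-1$ and vanishes on $\mathcal X_T$. By the Bellman equation, $U_i(\pi)\ge-\mathbf E[\mathbb I\{E_s\}\Delta(x_s)]$. Let $p_s=\mathbf P(\tau<T\,|\,E_s)$, ignoring start times with $\mathbf P(E_s)=0$. Averaging Eq. 7 over $i$ gives

$$\mathbf E\Big[\mathbb I\{E_s\}\Big(\sum_{s\le t<\tau}\big[r_t+\lambda\mathcal H(\pi_i(\cdot|x_t))\big]+V^\pi(x_\tau)-V^\pi(x_s)\Big)\Big]\ge-2\zeta-2\beta\,\mathbf P(E_s)p_s. \tag{8}$$

Let $\mu_t$ be the law of the controller's action given the states and actions so far. The policy $\mu$ is determined by the learned policies through Bayes' rule, and it has the same trajectory law as the controller. Let $\nu_t$ be the law of the action when the segment boundaries up to time $t$ are also given. By concavity, $\mathbf E\mathcal H(\mu_t)\ge\mathbf E\mathcal H(\nu_t)$.

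On $E_s$, consider the mutual information between $i$ and the record of the segment, given everything before the segment. By Lemma 3 it is at least $p_s\log(M/4)$. The chain rule splits it into three parts. The transitions contribute zero. The successive indicators of stopping contribute at most the entropy of $\tau$ given $E_s$, which is at most $p_s\log(eT/p_s)$. The actions contribute the rest, so

$$\mathbf E\Big[\sum_{s\le t<\tau}\big[\mathcal H(\nu_t)-\mathcal H(\pi_i(\cdot|x_t))\big]\,\Big|\,E_s\Big]\ge p_s\log\frac{Mp_s}{4eT}. \tag{9}$$

We sum Eq. 8 over $s$, so that $V^\pi$ telescopes across the segments, and apply Eq. 9. Using $2\beta=\lambda\log W$ and $p\log(p/a)\ge-a/e$,

$$J(\mu)\ge J(\pi)-2T\zeta+\lambda\sum_s\mathbf P(E_s)\,p_s\log\frac{Mp_s}{4eTW}\ge J(\pi)-2T\zeta-\frac{4\lambda T^2W}{M}.$$

It remains to take $\zeta=\epsilon/(4T)$ and $M=\lceil8\lambda T^2W/\epsilon\rceil$. □

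*Proof of Theorem 2, part 2.* We run only the start time $s=0$, with $b=\lambda\log(1+T\lambda\kappa/\zeta)$. Let $\Delta=\overline V-V^*$ and $U_i'(\pi)=U_i(\pi)+\mathbf E\Delta(x_0)$. By Eq. 1, with $\tau=\tau_i(\pi)$,

$$U_i'(\pi)=\mathbf E_\pi\Big[\Delta(x_\tau)+\lambda\log\frac{\pi^*(h_\tau)}{\pi(h_\tau)}\Big]. \tag{10}$$

Assumption 2 and $z_+\le e^z$ give

$$U_i'(\pi^*)\ge-\sum_{t=1}^{T-1}\mathbf E_{\pi^*}\big(-\Delta(x_t)\big)_+\ge-T\lambda\kappa e^{-b/\lambda}\ge-\zeta .$$

By Eq. 7, $U_i'(\pi_i)\ge-3\zeta$ for every $i$.

We now average Eq. 10 at $\pi=\pi_i$ over $i$, and let $p=\mathbf P(\tau<T)$. On $\{\tau=T\}$ we have $\Delta=0$, and $\log y\le y-1$ bounds the contribution by $\lambda(1-(1-p))=\lambda p$. On $\{\tau<T\}$, with $S$ as in Lemma 3, the integrand is

$$\lambda\log\frac{S(h_\tau)}{\pi_i(h_\tau)}+\lambda\log Y,\qquad Y=\frac{\pi^*(h_\tau)\,e^{\Delta(x_\tau)/\lambda}}{S(h_\tau)} .$$

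By Lemma 3, the first term contributes at most $\lambda p\log4$. A stopped history $h$ has weight $S(h)/M$ under the mixture and weight $\pi^*(h)$ under $\pi^*$, with the same transition factors. Therefore

$$\mathbf E\big[Y\,\mathbb I\{\tau<T\}\big]\le\frac1M\sum_{t=1}^{T-1}\mathbf E_{\pi^*}e^{\Delta(x_t)/\lambda}\le\frac ZM,\qquad Z=T\kappa e^{b/\lambda}.$$

Since $\log Y\le4eY-2-\log4$, the second term contributes at most $\lambda(11Z/M-2p-p\log4)$. Adding the three contributions gives $-3\zeta\le\lambda(11Z/M-p)$, that is, $p\le3\zeta/\lambda+11Z/M$.

Finally, $J(\pi_i)-J(\pi^*)=U_i'(\pi_i)-\mathbf E_{\pi_i}[(\overline V-V^{\pi_i})(x_\tau)]$. The function $\overline V-V^{\pi_i}$ is at most $D$ and vanishes on $\mathcal X_T$. Hence

$$\frac1M\sum_{i=1}^M\big[J(\pi^*)-J(\pi_i)\big]\le3\zeta+D\Big(\frac{3\zeta}\lambda+\frac{11Z}M\Big).$$

As $D$ grows only logarithmically in $1/\zeta$, polynomial values of $\epsilon/\zeta$ and $M$ make this at most $\epsilon/2$. We estimate each $J(\pi_i)$ to within $\epsilon/4$ by fresh episodes and return the best, splitting $\delta$ between the two stages. □

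### 7.2. Proof of Theorem 3

We use a core set with restarts and a coupling with an idealized run, a technique taken from Yin et al. (2022). Theorem 1 provides labels that are more accurate than the critic used to compute them, so errors do not grow from one layer to the next.

*The subroutine.* Suppose that a critic is within $b$ of $V^*$ on all layers after that of a start state $y$. We set it to zero on the layer of $y$ and run EPI-Critic from $y$. We choose $K=O(T^2D^2Ae^{2b/\lambda}\log|\Pi|/\epsilon^2)$ so that the expected regret per episode is at most $\epsilon/4$. Regret against $\pi^*$ is nonnegative, so a uniformly chosen $\mu^k$ is $\epsilon/2$-optimal with probability at least $1/2$. We repeat this $\lceil\log_2(2/\delta')\rceil$ times, estimate the value of each candidate to within $\epsilon/4$, and keep the best. With probability $1-\delta'$, this yields an $\epsilon$-optimal policy and an estimate of $V^*(y)$ with error at most $\epsilon\le\beta$. The same procedure applies with $\rho$ in place of $y$.

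*The critic.* For each layer $1\le t<T$, we keep a list $S_t$ of states $y$ with labels $\widehat v(y)$, initially empty. Let

$$\Sigma_t=\frac{\beta^2}{L^2}\mathrm{Id}+\sum_{y\in S_t}\phi(y)\phi(y)^\top,\qquad\widehat\alpha_t=\Sigma_t^{-1}\sum_{y\in S_t}\phi(y)\widehat v(y).$$

A state $x\in\mathcal X_t$ is *known* if $\|\phi(x)\|_{\Sigma_t^{-1}}\le1$. There the critic is $\phi(x)^\top\widehat\alpha_t$, clipped to $[-q,q]$.

Only unknown states are added to $S_t$, and each at least doubles $\det\Sigma_t$. Thus $2^{|S_t|}\le(1+|S_t|L^2/\beta^2)^d$, which bounds $|S_t|$ by a positive integer $n=O(d\log(2+dL/\beta))$.

Suppose that all labels are within $\beta$ of $V^*$. The residuals $\xi_y=\widehat v(y)-\phi(y)^\top\alpha_t$ are then at most $2\beta$ in absolute value, and at a known state

$$|\phi(x)^\top(\widehat\alpha_t-\alpha_t)|\le\Big\|\sum_y\xi_y\phi(y)\Big\|_{\Sigma_t^{-1}}+\frac{\beta^2}{L^2}\|\alpha_t\|_{\Sigma_t^{-1}}\le\|\xi\|_2+\beta\le2\beta\sqrt n+\beta .$$

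So the critic is within $b=4\beta\sqrt n$ of $V^*$ at all known states.

*The algorithm.* We run the subroutine with this $b$ from a *target*, which is initially $\rho$.

- If the run needs the critic at an unknown state of a later layer, we abort it and make that state the target.
- If a run from a state completes, we add the state and its estimated value to the list of its layer, and reset the target to $\rho$.
- If a run from $\rho$ completes, we return its policy.

Each abort moves the target to a later layer, and there are at most $n(T-1)+1$ completions. Hence there are at most $nT^2$ runs.

*Correctness.* Consider a run that starts when all labels are within $\beta$ of $V^*$. Define an ideal critic that equals ours at known states and $V^*$ at unknown states. Its error is at most $b$, so a run that uses it fails with probability at most $\delta'$. With the same randomness, the actual run coincides with the ideal run unless it aborts. It therefore completes with an incorrect output with probability at most $\delta'$. A union bound with $\delta'=\delta/(nT^2)$ proves correctness, and the budget follows from $e^{2b/\lambda}=e^{8\sqrt n\beta/\lambda}$. □

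### 7.3. Proof of Theorem 4

*Part 1.* By scaling, let $\lambda=1$. Let $N$ be the largest power of two with $3N\le e^{2\beta}$, so that $N>e^{2\beta}/6\ge32$. Let $m=\lceil\sqrt{K/(\ell N)}\,\rceil$.

The initial state is uniform over $\ell m$ contexts, divided into $\ell$ groups of size $m$. From each context, the actions descend a deterministic binary tree with $N$ leaves and no rewards. At a leaf there is one last choice. The *safe* action pays $0$. The *risky* action pays $-\log K$, except at a *marked* leaf, where it pays $\log(2N)$. Each group has at most one marked leaf among its $mN$ leaves. We let $\Pi$ consist of the optimal policies of these $(mN+1)^\ell\le(2K)^\ell$ instances. The horizon is $\log_2(2N)\le3\beta$, and $\log(2N)\le\log K$.

A mark raises the value of its leaf by at most $\log(1+2N)\le2\beta$. So all optimal values exceed those of the unmarked instance by between $0$ and $2\beta$. The critic is the unmarked optimal value plus $\beta$.

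We draw the groups independently. Each is unmarked with probability $1/2$ and otherwise has a uniform mark. By Eq. 2, the regret is a sum of nonnegative contributions of the groups. Fix one group and the marks of all the others. Let $S$ be the expected number of risky plays in this group when it is unmarked.

If the group is unmarked, $\pi^*$ plays the risky action with probability at most $1/K$. Playing it with probability $p$ costs a KL divergence of at least $p-\log(1+(e-1)/K)\ge p-2/K$, by the variational formula for KL. The group therefore contributes at least $S-2$.

If the group has a uniform mark, the run coincides with the unmarked run until the risky action is played at the mark. We call this a *hit*. A hit occurs with probability at most $S/(mN)$. In the marked context, $\pi^*$ chooses a path with probability proportional to the exponential of its reward, so it hits with probability at least $1/2$. Let $p_k$ be the corresponding probability for $\mu^k$. By Eq. 2 and Pinsker's inequality, the loss in that context is at least $2(1/2-p_k)_+^2\ge1/2-2p_k$. The group therefore contributes at least

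$$\mathbf E\sum_{k=1}^K\frac{\mathbb I\{\text{no hit before episode }k\}}{\ell m}\Big(\frac12-2p_k\Big)\ge\frac K{2\ell m}\Big(1-\frac S{mN}\Big)-2,$$

because the terms in $p_k$ add up to twice the probability of a hit.

Let $Y=\sqrt{KN/\ell}\ge32$. Then $mN\ge Y$ and $K/(\ell m)\ge Y/2$. If $S\ge mN/2$, the first bound is at least $Y/2-2$. Otherwise the second is at least $Y/8-2$. In both cases the group contributes at least $\frac12(Y/8-2)\ge Y/32$ on average. Summing over the groups gives $\sqrt{\ell KN}/32\ge e^\beta\sqrt{\ell K}/80$.

*Part 2.* We divide the episode into $\lfloor T/n\rfloor$ blocks of $n$ steps, followed by steps without reward. The state records the time and the actions taken in the current block. The last step of a block pays $2\beta$ if the actions of the block spell a secret string $z\in\{0,1\}^n$, and all other rewards are zero. The space $\Pi$ consists of the policies that repeat a fixed string. Within a block, the optimal value is $2\beta$ times the number of later blocks, plus either $0$ or $2\beta$. The midpoint is a critic with error $\beta$ that does not depend on $z$.

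A learner that sees no reward tries at most $KT\le2^n/4$ strings. For a uniform $z$, it therefore receives no reward in any episode with probability at least $3/4$, while the optimal value is $2\beta\lfloor T/n\rfloor$.

*Part 3.* The MDP is a deterministic binary tree of depth $T$, in which action $0$ pays $0$ and action $1$ pays $-g$. One secret path with exactly $j$ ones receives a final bonus of $(j+1)g$. Off this path, action $0$ is optimal with gap $g$, and the optimal value is $0$. On it, continuing has a value between $g$ and $(j+1)g\le2\beta$, and leaving has a value of at most $0$. So the gap is at least $g$ everywhere, and the constant critic $\beta$ has error at most $\beta$. We let $\Pi$ consist of the $\binom Tj$ optimal policies.

If the secret path is uniform and $K\le\frac14\binom Tj$, the learner never follows it to the end with probability at least $3/4$. Its return is then at most $0$ in every episode, while the optimal value is $g$. □
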